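# Search-and-Rescue Rendezvous with Many Gifts and Unequal Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players start a known distance apart on a line, facing independent, uniformly random directions. They may follow different strategies and may drop gifts for each other. Leone and Alpern introduced three such games, which end at a meeting or when the required gifts are found. The least expected ending times are known for equal speeds and at most one gift per player. We determine them in closed form for every pair of positive speeds and every supply of gifts, finite or unlimited, provided that each player who has a gift in the original game still has at least one. In all three games, one such gift per player is as good as an unlimited supply. When only the rescuer carries gifts, the optimal strategy changes at the speed ratios $\sqrt{3/2}$ and $1+\sqrt3$, and beyond the second ratio gifts are useless. The proofs need no computer calculation.

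## 1 Introduction

In asymmetric rendezvous on the line, two players who cannot see each other are placed a known distance $D$ apart. Neither knows on which side the other is, but they may agree beforehand on different roles. For unit speeds, Alpern and Gal [2] showed that the least expected meeting time is $13D/8$.

Leone and Alpern [6] observed that a rescue does not always require a meeting, since supplies or a message can be left on the ground. We study their three games with arbitrary numbers $m,n\in\{1,2,\dots,\infty\}$ of such *gifts*. Each game ends if the players meet, and also in the following event.

- **$G_n$.** Only Player II, the rescuer, has gifts, $n$ of them. The game ends when Player I finds one.
- **$G^{or}_{m,n}$.** Player I has $m$ gifts and II has $n$. The game ends when either finds a gift of the other.
- **$G^{and}_{m,n}$.** The supplies are the same. The game ends when each has found a gift of the other.

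For $m=n=1$ and unit speeds these are the games $G_1$, $G_2^{or}$ and $G_2^{and}$ of [6]. Their values are $21D/16$, $5D/4$ and $3D/2$ [6, 8].

A rescuer may well carry several caches and move at a different speed from the person he is looking for. Let the maximal speeds of I and II be $v_1,v_2>0$, and put
$$r=\frac{v_2}{v_1},\qquad a=\frac{v_1}{v_1+v_2},\qquad b=1-a .$$
We prove that the rendezvous value, that is, the least expected ending time, is
$$\bar R=\frac{D\,\bar S}{4(v_1+v_2)},$$
with $\bar S$ as in Table 1. In the last two games the players can be interchanged, so there we take II to be the slower one.

| Game | Speed ratio | Gifts used | $\bar S$ |
|---|---|---|---|
| $G_n$ | $r\le\sqrt{3/2}$ | one | $3+15/(1+2a)$ |
| | $\sqrt{3/2}\le r\le1+\sqrt3$ | one | $10+2a$ |
| | $r\ge1+\sqrt3$ | none | $4+4a+4/b$ |
| $G^{or}_{m,n}$ | $r\le3/4$ | one, by II | $3+15/(1+2a)$ |
| | $3/4\le r\le1$ | one each | $10$ |
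| $G^{and}_{m,n}$ | $r\le1$ | one, by II | $8+6b+2b(1+4b^2)/(1+2a)$ |

*Table 1. The values for all $m,n\ge1$.*

The method of [6] enumerates strategies for given dropping times, and so depends on the number of gifts. Our main tool removes the dropping times. For the lower bounds we let a player with gifts leave one at *every* point he visits. We then analyse this more favourable game through the order in which a few points are reached. The resulting bounds are attained with at most one gift each.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the three solutions and evaluates their strategies. Sections 5 to 7 prove the matching lower bounds, and Section 8 gives consequences.

## 2 Literature Review

Continuous rendezvous search was formalized by Alpern [1]; see [3] for a general account. The asymmetric problem on the line, and its description by four equally likely initial configurations, are due to Alpern and Gal [2].

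Leone and Alpern [6] found the strategies for the three gift games at unit speeds. For $D=16$, a computation on a mesh of dropping times placed the values in $[20.99984,21]$, $[19.99968,20]$ and $[23.99968,24]$. The journal version, by Leone, Buwaya and Alpern [8], solves these games by families of linear programs. Our strategies that use gifts are adaptations of those in [6].

In the related *marker* games, a dropped object gives information but the players must still meet. Baston and Gal [4] treated markers left at the starting points. Leone and Alpern [7] allowed chosen dropping times, and found the value $3D/2$ at unit speeds both for a single marker and for one marker each.

Leone and Cohen [9] solved the game with one marker and unequal speeds by linear programming, and noted that a slow player may do best to stand still. The pair in Theorem 3 is a one-marker strategy, and pair (iii) of Theorem 1 uses no gift. Both therefore belong to problems already studied in [2, 9], and we do not claim them as new strategies.

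For worst-case rendezvous of agents with different speeds on a cycle, Feinerman, Korman, Kutten and Rodeh [5] also compare a strategy using one pebble per agent with a lower bound for arbitrary pebble dropping.

Our contribution is the three lower bounds and the resulting complete solution. To our knowledge, the gift games had not been solved either for several gifts per player or for unequal speeds.

## 3 Formalization of the Problems

We measure distance in units of $D$ and time in units of $D/(v_1+v_2)$. The initial distance is then $1$, and the speeds are $a$ and $b$ with $a+b=1$.

A *scenario* is a pair of signs $(\sigma,\rho)$, where $\sigma=+$ if I initially faces II and $\rho=+$ if II initially faces I. The four scenarios are equally likely. We call $(\sigma,\rho)$ and $(-\sigma,-\rho)$ *opposite*.

Gifts stay where they are dropped and may carry any message. A player observes only meetings and the gifts at his own position. After finding a gift of the other player he may change his behaviour arbitrarily. Until then, or until a meeting, I and II follow paths $f$ and $g$, measured forwards from their own starting points. Thus $f(0)=g(0)=0$, and $f,g$ have Lipschitz constants $a,b$. Players on these paths meet when $\sigma f(t)+\rho g(t)=1$.

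Let $S$ be the sum of the four ending times and $\bar S$ its infimum. A randomized strategy pair is a mixture of deterministic ones. For lower bounds it is therefore enough to consider deterministic pairs with $S<\infty$.

The extreme positions on the two paths are
$$P_\sigma(t)=\max_{t'\le t}\sigma f(t'),\qquad Q_\rho(t)=\max_{t'\le t}\rho g(t').$$
To *reach* a point means to visit it for the first time. Suppose a path of speed $v$ visits points on alternating sides of its origin, at distances $d_1,\dots,d_k$ in this order, all by time $t$. Then
$$vt\ge2(d_1+\dots+d_{k-1})+d_k. \tag{1}$$
In particular, visiting distances $d\ge d'$ on the two sides, in either order, requires $vt\ge d+2d'$. We use these facts throughout. Since $a+b=1$, adding lower bounds for $at$ and $bt$ gives a lower bound for $t$.

Put $h=1+2a=3-2b$, $\ \xi_0=3a/h$ and $\eta_0=b/h$. Then
$$\xi_0+\eta_0=1,\qquad \frac{\xi_0}{a}=\frac{3\eta_0}{b}=1+2\eta_0=\frac3h .$$
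We abbreviate the entries of Table 1 by
$$V_1=3+\frac{15}h,\quad V_2=10+2a,\quad V_3=4+4a+\frac4b,\quad W=8+6b+(2+8b^2)\eta_0 .$$

Following [6], $[\tau;t_1,\dots,t_k]$ denotes the strategy that starts forwards at full speed, reverses at times $t_1,\dots,t_k$, and drops a gift at time $\tau$. We omit $\tau$ when no gift is dropped.

## 4 Solutions of the games and upper bounds

In this section we state the solutions and check the ending times of the strategies. Their optimality follows from Propositions 5, 8 and 11.

**Theorem 1 ($G_n$-game).** *For all $n\ge1$ and all positive speeds, $\bar S=\min(V_1,V_2,V_3)$. The following pairs are optimal.*

*(i) If $r\le\sqrt{3/2}$, take $f=[3/h]$ and $g=[1/h;1/h]$. The times are $3/h,\ 3/h,\ 3,\ 9/h$.*

*(ii) If $\sqrt{3/2}\le r\le1+\sqrt3$, take $f=[1,3]$ and $g=[1;1]$. The times are $1,\ 3,\ 3,\ 3+2a$.*

*(iii) If $r\ge1+\sqrt3$, take $g=[1/b]$. Player I waits until time $1/b$, moves forwards, and reverses at time $2+1/b$. The times are $1/b,\ 1/b,\ 2+1/b,\ 2+1/b+4a$.*

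In (i), at time $3/h$ we have $f=\xi_0$ and $g=-\eta_0$, and the gift lies at II's point $+\eta_0$. This ends both scenarios $(+,\pm)$. Afterwards $-f-g=t-2$, so $(-,-)$ ends at time $3$. In $(-,+)$ the gift is found when $f=-\xi_0$, at time $9/h$.

In (ii), $(+,+)$ ends at time $1$. At time $3$ we have $f=-a$ and $g=-b$, which ends $(-,-)$ by a meeting and $(-,+)$ by the gift. The remaining gap in $(+,-)$ is $2a$, and it closes at rate $1$.

In (iii), both scenarios $(\pm,+)$ end at time $1/b$. The gap in $(+,-)$ is then $2$. When it has closed, the gap in $(-,-)$ is $4a$.

The three sums are $V_1,V_2,V_3$. The differences $V_2-V_1$ and $V_3-V_2$ increase with $a$. They vanish at $a=\sqrt6-2$ and $a=2-\sqrt3$ respectively, which gives the stated ranges of $r$.

**Theorem 2 ($G^{or}_{m,n}$-game).** *For all $m,n\ge1$ and $0<r\le1$, $\bar S=\min(V_1,10)$. If $r\le3/4$, pair (i) above is optimal. If $3/4\le r\le1$, the pair $f=[1;1]$, $g=[1;1]$ is optimal, with times $1,3,3,3$.*

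The second pair behaves like (ii), except that in $(+,-)$ Player II finds I's gift at time $3$. Also $V_1\le10$ exactly when $a\ge4/7$, that is, when $r\le3/4$.

**Theorem 3 ($G^{and}_{m,n}$-game).** *For all $m,n\ge1$ and $0<r\le1$, $\bar S=W$. Put*
$$t_1=1+2\eta_0,\quad t_2=1+4\eta_0,\quad t_3=3+4b\eta_0,\quad t_4=3+6b+(8b^2-4b-4)\eta_0 .$$
*An optimal pair is $f=[t_1]$, $g=[1/h;1/h,t_1,t_2,t_3]$, where I omits his turn if he has found the gift. The players meet at the times $t_1,\dots,t_4$.*

Scenario $(+,-)$ ends at $t_1=3/h$. In $(+,+)$, Player I finds the gift at $t_1$ and closes the remaining gap $2\eta_0$ at $t_2$.

Put $\gamma_0=(2+4b)\eta_0$. On $[t_2,t_3]$ we have $-f=at-2\xi_0$ and $-g=bt-\gamma_0$. So $(-,-)$ ends at $1+2\xi_0+\gamma_0=t_3$. Afterwards $g=bt-2bt_3+\gamma_0$, so $(-,+)$ ends at $1+2\xi_0+2bt_3-\gamma_0=t_4$. The four times sum to $W$.

## 5 Bounding the optimal solution of $G_n$

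In $G_n$ the players follow $f$ and $g$ until the end, and all gifts lie at points that II has visited. Hence scenario $(\sigma,\rho)$ cannot end before
$$T_{\sigma\rho}=\min\{t:\sigma f(t)+Q_\rho(t)\ge1\}.$$
Its *data* are $x=\sigma f(T_{\sigma\rho})$ and $y=Q_\rho(T_{\sigma\rho})$. They satisfy $x+y=1$ and $y\ge0$. Its *site* is II's point $\rho y$.

**Lemma 4.** *Of two opposite scenarios, at least one has $T_{\sigma\rho}\ge3$.*

**Proof.** Let the times be $t\le t'$, with data $(x,y)$ and $(x',y')$. Then $at\ge x$ and $a(t'-t)\ge x+x'$. If II reaches the first site no later than the second, then $bt'\ge2y+y'$. Adding $at'\ge2x+x'$ gives $t'\ge3$.

Otherwise $bt\ge2y'+y=3-2x'-x$, and so
$$bt+a(t'-t)\ge3-x'.$$
If $a\le b$, this gives $bt'\ge3-x'$, and we add $at'\ge x'$. If $a>b$, then $x'\le1$ and $t\ge x+y=1$ give $at'\ge2+(a-b)t\ge1+2a\ge3a$. ∎

**Proposition 5.** *In $G_n$, every strategy pair has $S\ge V:=\min(V_1,V_2,V_3)$.*

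**Proof.** Note that $V\le11$, since $V_2\le11$ for $a\le1/2$ and $V_1<11$ for $a\ge1/2$.

Let $s\le u$ be the times $T_{\sigma\rho}$ with $\rho=+$, and let their data be $(x,y)$ and $(X,Y)$. Let $s'\le u'$, $(x',y')$ and $(X',Y')$ be the same for $\rho=-$. Then $S\ge s+u+s'+u'$, $Y\ge y$ and $Y'\ge y'$. Since $s$ is the first time at which $|f|+Q_+=1$, we have $x=|f(s)|\ge0$. Likewise $x'\ge0$.

The speed limits give $a(u-s)\ge x+X$ and $b(u-s)\ge Y-y=x-X$. Thus
$$s\ge\max(x/a,\,y/b)\ge1,\qquad a(u-s)\ge x+X,\qquad u-s\ge2x, \tag{2}$$
and the same holds with primes.

Replacing $g$ by $-g$ if necessary, assume that II reaches $+y$ no later than $-y'$. Call $g$ *straight* if II also reaches $+Y$ no later than $-y'$. Put $w=Y$ if $g$ is straight and $w=y$ otherwise. Then $bs'\ge2w+y'$, and with (2) we obtain
$$x'\ge1+2w-bs',\qquad s'\ge1+2w,\qquad s'+u'\ge2s'+2x'\ge2as'+2+4w. \tag{3}$$

If $s\ge3$, then $S\ge(6+2x)+(2a+2+4y)\ge V_2$. So assume $s<3$. Call the pair *aligned* if the scenarios of $s$ and $s'$ have the same $\sigma$. If it is not aligned, Lemma 4 gives $s'\ge3>s$.

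**Case 1: $g$ is not straight.** Here $bu\ge2y+2y'+Y$ and $au\ge2x+X$, so $u\ge3+2y'$. If $s'\ge3$, then $u'\ge3+2x'$ and $S\ge12$. So assume $s'<3$. The pair is then aligned, and $u,u'\ge3$ by Lemma 4.

Put $\eta=\min(y,y')$ and $t=\max(s,s')$, so that $1+2\eta\le t<3$. Let $(x_t,y_t)$ be the data belonging to $t$, and put $\mu=at+x_t$. Player I's speed limit gives $\mu\ge2\max(x,x')$, and (1) gives $bt\ge y_t+2\eta$. Hence
$$\mu\ge2-2\eta,\qquad \mu\ge1+2\eta+(a-b)t. \tag{4}$$
Also $au\ge\mu+X$ and $au'\ge\mu+X'$.

Of the sites $+Y$ and $-Y'$, let the one reached first be at distance $z\ge\eta$. Let $u_1\in\{u,u'\}$ be the time of its scenario, and let $u_2$ be the other time. Before reaching this site, II has visited distance $\eta$ on the other side. Therefore
$$au_1\ge\mu+1-z,\qquad u_2\ge1+\mu+2\eta+2z\ge3+2z. \tag{5}$$
By (2) and (3), $s+s'\ge(1-y)/a+1+2y$.

If $a\le1/2$, this gives $s+s'\ge3$. Adding the inequalities (4) and using $t<3$ gives $\mu\ge3a$. Eliminating $z$ from (5), we get $u_1+u_2\ge5+2\mu+(1-2a)u_1\ge8$. So $S\ge11$.

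If $a\ge1/2$, the bounds for $s+s'$ and $u_1+u_2$ are nondecreasing in $y$ and $z$. We replace both by $\eta$. By (4), $\mu\ge\max\{2-2\eta,\,2a(1+2\eta)\}$, so
$$S\ge4+4\eta+\frac{2(1-\eta)}a+2\max\Big\{\frac{1-\eta}a,\,1+2\eta\Big\}.$$
The right side is smallest at $\eta=\eta_0$, where it equals $V_1+2\eta_0$.

**Case 2: $g$ is straight, the pair is aligned, and $s'\le u$.** By (2), $s\ge X/a$ and $u\ge3X/a$. By Lemma 4, $u'\ge3$.

If $Y\le\eta_0$, then $S\ge4(1-Y)/a+(1+2Y)+3$. This decreases in $Y$ and equals $V_1$ at $Y=\eta_0$.

If $Y\ge1$, then (3) gives $u\ge s'\ge3$ and $s'+u'\ge6+6a$. So $S\ge10+6a$.

Now let $\eta_0\le Y\le1$. From $u\ge s'+(x'+X)/a$ and $u'\ge s'+2x'$ we get
$$S\ge\frac{2X}a+3s'+\Big(2+\frac1a\Big)x',\qquad\text{where } s'\ge\max\Big\{\frac{x'}a,\frac{1+2Y-x'}b\Big\}.$$
The resulting bound is piecewise linear in $x'\ge0$, with its minimum at $x'=0$ or at $x'=a(1+2Y)$. Therefore
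$$S\ge2(1-Y)/a+(1+2Y)\min(3/b,\,4+2a).$$
This is linear in $Y$, so it suffices to check the endpoints.

- At $Y=1$ it equals $9/b\ge V_3$ or $12+6a$.
- At $Y=\eta_0$ it equals $(6+9/b)/h$ or $V_1$. The first of these exceeds $11$, because $22b^2-27b+9>0$ for all $b$.

**Case 3: $g$ is straight, and the pair is either not aligned or has $u<s'$.** If the pair is not aligned, then $as'\ge as+x+x'$. If it is aligned and $u<s'$, then $as'\ge as+x+2X+x'$. Adding $bs'\ge2Y+y'$ gives, in both situations,
$$s'\ge as+x+1+2\min(Y,1).$$
Put $k=\min(1/a,4)$. By (2) and $u\ge s$, we have $u-s\ge k(x+X)$. Now (3) gives
$$S\ge(2+2a^2)s+k(x+1-Y)+2a(x+1)+4a\min(Y,1)+2+4Y.$$
This is nondecreasing in $Y$, so we may replace $Y$ by $y\in[0,1]$:
$$S\ge(2+2a^2)\max\Big\{\frac{1-y}a,\frac yb\Big\}+(2k+2a)(1-y)+(4+4a)y+2+2a .$$
The right side has slope $4-2/a-2k\le0$ on $[0,b]$ and is linear on $[b,1]$. At $y=1$ it equals $V_3$. At $y=b$ it equals $8+2a+2ka$. For $a\ge1/4$ this is $V_2$. For $a<1/4$ it is $8+10a\ge8+8a+4a^2/b=V_3$. ∎

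This proves Theorem 1.

## 6 Bounding the optimal solution of $G^{or}_{m,n}$

The *contact time* of scenario $(\sigma,\rho)$ is the first time at which $P_\sigma+Q_\rho=1$. It is at least $1$. Before that time the players have visited disjoint intervals, so they observe nothing and the game continues. Name the scenarios
$$A=(+,+),\quad B=(+,-),\quad C=(-,+),\quad E=(-,-),$$
and write $c_A,c_B,c_C,c_E$ for their contact times.

**Lemma 6.** *After reflecting the paths and interchanging the players if necessary, $c_A\le c_B\le\min(c_C,c_E)$.*

**Proof.** If two opposite scenarios have both had contact by time $t$, then $P_++P_-+Q_++Q_-\ge2$ at that time. So one of the other two has had contact as well. The two earliest scenarios can therefore be chosen to share $\sigma$ or to share $\rho$. Interchanging the players reduces the second possibility to the first, and reflections fix the signs. ∎

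We use this labelling here and in Section 7. Since it may interchange the players, *both sections allow every $a\in(0,1)$*. Put
$$c=c_B,\qquad \xi=P_+(c),\qquad \eta=Q_-(c)=1-\xi,\qquad p=P_-(c),\qquad y=Q_+(c_A).$$
Since $1-y=P_+(c_A)\le\xi$, we have $y\ge\eta$. So II has visited both points $\pm\eta$ by time $c$. Since $c\le c_C$, we have $p\le1-Q_+(c)\le\xi$. Now (1) gives
$$ac\ge\xi+2p,\qquad bc\ge3\eta,\qquad\text{and hence}\qquad c\ge1+2\eta,\quad c\ge3/h. \tag{6}$$

The next lemma is purely numerical.

**Lemma 7.** *Let $p,\eta\ge0$ and suppose that $\lambda=(1-\eta+2p)/a$ lies in $[1,3]$. Then $\lambda+4(1-p+\eta)/b\ge9$. The same holds with $(a,p)$ and $(b,\eta)$ interchanged.*

**Proof.** We have $4(1-p+\eta)=6b+2a(3-\lambda)+2\eta$. So we need $2a(3-\lambda)+2\eta\ge b(3-\lambda)$, which is clear if $2a\ge b$. Otherwise
$$2\eta\ge2-2a\lambda=b(3-\lambda)+(b-2a)(\lambda-1)\ge b(3-\lambda).\qquad∎$$

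**Proposition 8.** *With the labelling of Lemma 6, $\Sigma:=c_A+c_B+c_C+c_E\ge\min(V_1,10)$.*

**Proof.** If $c\ge3$, then $\Sigma\ge10$. So assume $c<3$. By (6) and $p\le\xi$, we then have $\eta<b$, $\xi>a$ and $p<a$.

We first show that the proposition follows whenever
$$c_C+c_E\ge6+\min(3/a,\,6)\,(\xi-a). \tag{7}$$
If $a\le1/2$, then (6) and (7) give
$$\Sigma\ge7+3\eta/b+6(b-\eta)=10+(b-\eta)(6-3/b)\ge10.$$
If $a\ge1/2$, we claim that
$$c_A+c\ge\xi/a+\max(1+2\eta,\,3\eta/b). \tag{8}$$
Suppose II reaches $-\eta$ no later than $+y$. Then $bc_A\ge2\eta+y$, so $c_A\ge1+2\eta$. For $\eta\le\eta_0$ the maximum in (8) is $1+2\eta$, and we use $c\ge\xi/a$. For $\eta\ge\eta_0$ the maximum is $3\eta/b\le c$, and $1+2\eta\ge\xi/a$.

Suppose instead that II reaches $+y$ first. Then $bc\ge2y+\eta$, and so also $c\ge1+2y$. Hence
$$c_A+c\ge(1-y)/a+\max\{1+2y,\,(2y+\eta)/b\}.$$
This is nondecreasing in $y\ge\eta$, so (8) holds again.

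Together, (7) and (8) give $\Sigma\ge3+4\xi/a+\max(1+2\eta,3\eta/b)$. This function of $\eta$ decreases on $[0,\eta_0]$ and is linear on $[\eta_0,b]$. Its values at $\eta_0$ and $b$ are $V_1$ and $10$. So (7) is sufficient.

Let $c_3\le c_4$ be the times $c_C,c_E$ in order, and put $x_i=P_-(c_i)$ and $y_i=1-x_i$. Then $p\le x_3\le x_4$. The distances $y_3,y_4\ge\eta$ are II's extremes on the two different sides, at times $c_3$ and $c_4$. In particular $bc_i\ge y_i+2\eta$.

**Case 1: I reaches $+\xi$ no later than $-x_3$.** Then $ac_i\ge2\xi+x_i$, so $c_3,c_4\ge3$. Let $z\ge\eta$ be whichever of $y_3,y_4$ is reached first, each on its own side. Let $t$ be the corresponding contact time and $t'$ the other one. Then
$$at\ge2\xi+1-z,\qquad t'\ge1+2\xi+2z.$$
For $a\ge1/2$ the resulting bound on $t+t'$ is smallest at $z=\eta$, where it is $3+3\xi/a$. For $a\le1/2$, eliminating $z$ gives $t+t'\ge3+6\xi+(1-2a)t\ge6+6(\xi-a)$. Thus (7) holds.

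**Case 2: I reaches $-x_3$ before $+\xi$.** Then $x_3=p$ and $y_3=1-p$. If $x_4>p$, Player I reaches $-x_4$ after time $c$, and so
$$ac_4\ge2p+2\xi+x_4. \tag{9}$$
Player II reaches neither of the points $\pm(1-p)$ before the point at distance $\eta$ on the other side. Otherwise $bc\ge2(1-p)+\eta$, and (6) would give $c\ge3$.

Put $\lambda=(\xi+2p)/a$ and $\lambda'=(1-p+2\eta)/b$. Then $1\le\lambda\le c<3$ and $1\le\lambda'\le c_3$. There are three possibilities.

*(a) $x_4=p$.* By time $c_4$, II has visited both points $\pm(1-p)$, so $bc_4\ge2\eta+3(1-p)$. Hence $\Sigma\ge1+\lambda+4(1-p+\eta)/b\ge10$ by Lemma 7.

*(b) $x_4>p$, and II reaches $y_3$ before $y_4$.* Then $bc_4\ge2\eta+2(1-p)+y_4$, and adding (9) gives $c_4\ge5$. It remains to prove $c+c_3\ge4$, for which we may assume $c_3<3$. From $c\ge\lambda$ and $c_3\ge\lambda'$ we get
$$ac+bc_3\ge2,\qquad 2ac+bc_3\ge3.$$
Recall that $c\le c_3$. If $a\ge b$, then $c+c_3\ge2(ac+bc_3)\ge4$. If $a<b$, the second inequality reads $a(2c-3)\ge b(3-c_3)>0$. It follows that $2c+c_3\ge6$, and $c+c_3\ge\frac23(2c+c_3)\ge4$.

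*(c) $x_4>p$, and II reaches $y_4$ no later than $y_3$.* Then $bc_3\ge1-p+2y_4$.

If $a<1/3$, adding twice (9) gives $bc_3+2ac_4\ge3+4\xi$. Since $b>2a$ and $c_3\le c_4$,
$$c_3+c_4\ge\frac{6+8\xi}{1+a}\ge6+6(\xi-a),$$
which is (7).

If $a\ge1/3$, the sum of our bounds for $c_3$ and $c_4$ is nondecreasing in $y_4\ge\eta$. Hence $c_3+c_4\ge\lambda'+(3\xi+2p)/a$. For $\lambda'\ge3$ this implies (7). For $\lambda'<3$, we use $c\ge\lambda$ and the second form of Lemma 7 to get
$$\Sigma\ge1+\lambda'+4(1-\eta+p)/a\ge10.\qquad∎$$

Since $S\ge\Sigma$ and $V_1$ decreases with $a$, the bound is weakest when I is the faster player. This proves Theorem 2.

## 7 Bounding the optimal solution of $G^{and}_{m,n}$

In this game a player who finds a gift may leave his planned path before the game ends. The next lemma accounts for every such reaction. We keep the labelling of Lemma 6 and the quantities $c,\xi,\eta,p$.

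**Lemma 9.** *For each scenario $i=(\sigma,\rho)$ there is a time $T_i\ge c_i$, no later than its ending time, for which one of the following holds.*

- *Type I: $\ \sigma f(c_i)=P_\sigma(c_i)$ and $P_\sigma(c_i)+a(T_i-c_i)+\rho g(T_i)=1$.*
- *Type II: $\ \rho g(c_i)=Q_\rho(c_i)$ and $Q_\rho(c_i)+b(T_i-c_i)+\sigma f(T_i)=1$.*

**Proof.** At time $c_i$, one of the nondecreasing functions $P_\sigma,Q_\rho$ exceeds all its earlier values. Suppose it is $P_\sigma$, the other case being symmetric. Then $\sigma f(c_i)=P_\sigma(c_i)$.

Whatever I does next, at time $t\ge c_i$ he and all his gifts are at most $P_\sigma(c_i)+a(t-c_i)$ from his start in the direction of II. While this distance is less than $1-\rho g(t)$, Player II observes nothing. He therefore follows $g$, and the game continues. Take $T_i$ to be the first time $t\ge c_i$ at which the two quantities are equal. ∎

Fix a type for each scenario. Define the *lost distances*
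$$\varphi_\sigma(t)=at-\sigma f(t),\qquad \psi_\rho(t)=bt-\rho g(t).$$
They are nonnegative and nondecreasing, with $\varphi_++\varphi_-=2at$ and $\psi_++\psi_-=2bt$. Consequently
$$\varphi_+(t)+\varphi_-(t')\ge2a\min(t,t'),\qquad \psi_+(t)+\psi_-(t')\ge2b\min(t,t'). \tag{10}$$
When $f(t)=\sigma d$, we have $\varphi_{-\sigma}(t)=\varphi_\sigma(t)+2d$, and similarly for $g$.

Let $(\tau_i,\theta_i)$ be $(c_i,T_i)$ for type I and $(T_i,c_i)$ for type II. Put
$$\alpha_i=\varphi_\sigma(\tau_i),\qquad \beta_i=\psi_\rho(\theta_i),\qquad \nu=\min(\beta_A,\beta_B).$$

**Lemma 10.**

*(a) $T_i=1+\alpha_i+\beta_i$ and $\theta_i\ge1+\beta_i$.*

*(b) $\alpha_C,\alpha_E\ge2\xi$; $\ \beta_B,\beta_C,\beta_E\ge2\eta$; and $\tau_C,\tau_E\ge3$.*

*(c) If $i=(\sigma,\rho)$ and $t\ge\theta_i$, then $\psi_{-\rho}(t)\ge2b-(1-2b)\beta_i$. Also $\beta_A+\beta_B\ge2b(1+\nu)$.*

*(d) If $\beta_A<2\eta$, then $bc\ge\eta+2b-(1-2b)\beta_A$.*

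*(e) The number $K=6+6b+2(ac+\xi)$ is at least $12$ if $b\ge1/2$, and at least $W+2(1-2b)$ if $b\le1/2$.*

**Proof.** (a) The identity restates Lemma 9, and it gives the inequality for type I. For type II, $\beta_i=bc_i-1+P_\sigma(c_i)\le c_i-1$.

(b) By time $c$, the path $f$ has visited $+\xi$ and $g$ has visited $\pm\eta$. This gives the first two claims, and hence $T_C,T_E\ge3$, which settles the third for type II. If $i\in\{C,E\}$ has type I, then $ac_i\ge2\xi+P_-(c_i)$ and $bc_i\ge2\eta+Q_\rho(c_i)$. So $\tau_i=c_i\ge3$.

(c) Both claims follow from (10) and $\theta_i\ge1+\beta_i$.

(d) Let $t\le c$ be the time at which II reaches $-\eta$. Since $\psi_+(t)\ge2\eta>\beta_A$, we have $t>\theta_A$. Now apply (c) to $bt=\eta+\psi_-(t)$.

(e) We first show that $ac+\xi\ge\min(3a,6a/h)$. This is clear if $c\ge3$. Otherwise (6) gives $c\in[3/h,3]$ and $ac+\xi\ge1+(a-b/3)c$. This linear function of $c$ has endpoint values $6a/h$ and $4a$, which proves the claim.

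For $b\ge1/2$ the minimum is $3a$, so $K\ge12$. For $b\le1/2$ it is $6a/h$, and
$$6+6b+\frac{12a}h-W=\frac{(1-2b)(6+2b+4b^2)}h\ge2(1-2b).\qquad∎$$

**Proposition 11.** *With the labelling of Lemma 6, $S\ge U$, where $U=W$ if $b\le1/2$ and $U=12$ if $b\ge1/2$.*

**Proof.** For $b\le1/2$ we have $1+4b^2\le h$, so $W\le8+8b$. Hence $U\le\min(12,\,10+4b)$ for all $b$.

Let $j\in\{C,E\}$ be the scenario with the smaller $\theta_j$. Write $j=(-,\rho)$, $\theta=\theta_j$ and $\gamma=\beta_j$. Let $\ell=(+,-\rho)$ be the opposite scenario, which is $A$ or $B$. By (10), $\beta_C+\beta_E\ge2b\theta$, so
$$S\ge4+\alpha_B+\alpha_C+\alpha_E+\beta_A+\beta_B+2b\theta. \tag{11}$$
Inequality (10) also gives $\alpha_B+\alpha_C\ge2ac$.

**Case 1: $j$ has type II and $P_-(\theta)=p$.** Then $\rho g(\theta)=1-p$, so $b\theta=\gamma+1-p$. By Lemma 10(b),
$$T_C+T_E\ge4+\alpha_C+\alpha_E+2\gamma-2p\ge8-2p .$$
If I reaches $+\xi$ before $-p$, then $\alpha_B\ge2\xi+2p$. So $T_B\ge3+2p$ and $S\ge12$.

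Otherwise $\alpha_B\ge2p$ and $\alpha_C,\alpha_E\ge2\xi+2p$, so $T_C+T_E\ge8$. If $\theta_\ell\ge\theta$, then $\beta_\ell\ge2(1-p)$. This gives $T_A+T_B\ge2+\alpha_B+\beta_\ell\ge4$, and again $S\ge12$.

If $\theta_\ell<\theta$, then (11) and Lemma 10(c) give
$$S\ge6+2(ac+\xi)+\beta_A+\beta_B+2\gamma,\qquad \gamma\ge2b-(1-2b)\beta_\ell,\qquad \beta_A+\beta_B\ge2b.$$
For $b\ge1/2$ we obtain $S\ge K\ge12$.

For $b\le1/2$, by Lemma 10(e) it suffices to show $\beta_A+\beta_B+2\gamma\ge10b-2$. If $b\le1/4$, this follows from $\beta_A+\beta_B\ge2b$. If $1/4\le b\le1/2$, put $\omega=2(1-2b)\in[0,1]$. Then
$$\beta_A+\beta_B\ge\omega\beta_\ell+2b(1-\omega),\qquad 2\gamma\ge4b-\omega\beta_\ell .$$
The sum is at least $6b-2b\omega\ge6b-\omega=10b-2$.

**Case 2: $j$ has type I, or $P_-(\theta)>p$.** There is a time $t_0\ge c$ with
$$f(t_0)\le0,\qquad \theta\ge1+\varphi_-(t_0)+\gamma. \tag{12}$$
For type I, take $t_0=c_j$. For type II, take the time at which I reaches $-P_-(\theta)$. Then $\varphi_-(t_0)\le a\theta-P_-(\theta)$ and $\gamma=b\theta-Q_\rho(\theta)$, which gives (12).

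In particular $\theta\ge1+2\xi+\gamma\ge3$. By (10) and Lemma 10(b),
$$S\ge T_A+3+(\alpha_B+\alpha_C)+(\alpha_E+\beta_B)+6b\ \ge\ T_A+5+6b+2a\min(\tau_B,3).$$
This disposes of three situations.

- If $\tau_B\ge3$, then $S\ge12$.
- If $T_A\ge3$, then $\tau_B\ge1$ gives $S\ge10+4b$.
- If $\tau_B<3\le T_B$, then $B$ has type I. So $\alpha_C,\alpha_E\ge\varphi_-(c)=ac+\xi$, and $S\ge1+3+2+2(ac+\xi)+6b=K\ge U$.

We may therefore assume $T_A,T_B<3$. Then $c<3$ and $\theta_\ell<\theta$, so
$$\gamma\ge2b-(1-2b)\beta_\ell. \tag{13}$$

*Suppose $b\ge1/2$.* Then $\gamma\ge2b$, and $2b\theta\ge6b+(\theta-3)\ge8b-2+2\xi$. So (11) gives
$$S\ge2+8b+2ac+4\xi+\beta_A+\beta_B.$$
If $\beta_A\ge2\eta$, then $\nu\ge2\eta$ and $\beta_A+\beta_B\ge2b+4b\eta$. By (6),
$$S\ge6+10b+2a(c-2\eta)\ge8+8b\ge12.$$
If $\beta_A<2\eta$, Lemma 10(d) gives $\xi\ge1+2b-bc$. With $\beta_A+\beta_B\ge2b$ and $c<3$, we get
$$S\ge6+18b-(4b-2a)c\ge12.$$

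*Suppose $b\le1/2$.* Put $k=ac-\xi\ge0$ and $d=\tau_B-c\ge0$. For either type of $B$, Lemma 9 gives $f(\tau_B)=\xi-bd$. Hence
$$\alpha_B=k+d\ge k,\qquad \mu:=\varphi_-(\tau_B)=2\xi+k+(a-b)d\ge2\xi+k.$$
We have $\alpha_C,\alpha_E\ge\mu$, because $\tau_C,\tau_E\ge3>\tau_B$. We also have $t_0\ge\tau_B$. Otherwise $\alpha_B\ge\varphi_+(t_0)\ge at_0\ge2\xi$, which would force $T_B\ge3$. So (12) gives $\theta\ge1+\mu+\gamma$.

Put $\Lambda=\max(\beta_A,\beta_B)$ and $\kappa=1-2b+4b^2\in(0,1]$. Substituting these bounds and (13) into (11), we obtain
$$S\ge4+2b+4b^2+\nu+\kappa\Lambda+(4+4b)\xi+(3+2b)k. \tag{14}$$

Let $\varepsilon=\max(0,\eta-bk)$. We claim that
$$\varepsilon\le\eta_0,\qquad \nu\ge2\varepsilon. \tag{15}$$
From $bc\ge3\eta$ we get $bk\ge h\eta-b$. So $\eta-bk\le\min(\eta,\,b-2a\eta)\le\eta_0$, which is the first claim.

For the second, note that $\beta_B\ge2\eta\ge2\varepsilon$, and suppose that $\beta_A<2\varepsilon$. Then $\beta_A<2\eta$ and $\beta_A<2\eta_0\le b/a$. Lemma 10(d) gives
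$$bc\ge\eta+2b-(1-2b)b/a=\eta+b/a,$$
which means $bk\ge\eta$. Thus $\varepsilon=0$, contradicting $0\le\beta_A<2\varepsilon$. This proves (15).

Since $b(4+4b)\le3$, the last two terms of (14) total at least $(4+4b)(1-\varepsilon)$. By Lemma 10(c), $\Lambda\ge2b-(1-2b)\nu$. So $\nu+\kappa\Lambda\ge2b\kappa+\kappa'\nu$, where $\kappa'=1-\kappa(1-2b)\in[0,1]$. Using $\nu\ge2\varepsilon$, we find
$$S\ge8+6b+4b^2+2b\kappa-(4+4b-2\kappa')\,\varepsilon .$$
The right side decreases in $\varepsilon$, so we may set $\varepsilon=\eta_0$. Since $b=h\eta_0$, it then becomes
$$8+6b+(4bh+4\kappa-2-4b)\eta_0=8+6b+(2+8b^2)\eta_0=W.\qquad∎$$

If Lemma 6 leaves II as the slower player, Proposition 11 gives $S\ge W$. If it makes II the faster player, the proposition gives $S\ge12$, which is at least the value $W$ of Theorem 3. This proves Theorem 3.

## 8 Applications of Theorems 1, 2 and 3

Taking $a=b=1/2$ recovers the values of [6, 8] and shows that further gifts do not lower them.

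**Corollary 12.** *At unit speeds, and for all $m,n\ge1$, the values of $G_n$, $G^{or}_{m,n}$ and $G^{and}_{m,n}$ are $21D/16$, $5D/4$ and $3D/2$.*

The solutions also identify gifts that need not be carried at all.

**Corollary 13.** *In $G_n$, no supply of gifts improves on ordinary rendezvous when $r\ge1+\sqrt3$. In $G^{or}_{m,n}$ with $r\le1$, removing all of Player I's gifts raises the value if and only if $r>3/4$.*

**Proof.** Pair (iii) of Theorem 1 uses no gift, which gives the first statement. Removing I's gifts turns $G^{or}_{m,n}$ into $G_n$, where $\bar S=V_1$ for $r\le1$. The second statement now follows from Theorem 2. ∎

Finally, we extend to arbitrary numbers of markers the results of [7] and the case of [9] in which the slower player holds the marker.

**Corollary 14.** *Suppose the players must actually meet, $r\le1$, Player II has at least one marker, and Player I has any number of markers, possibly none. Then the rendezvous value is $DW/\bigl(4(v_1+v_2)\bigr)$.*

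**Proof.** Any strategy pair with markers can be played in $G^{and}_{\infty,\infty}$, where it ends no later. So Theorem 3 gives the lower bound. The pair in that theorem uses a single marker, dropped by II, and ends with a meeting in every scenario. ∎

Corollary 14 does not cover the marker game in which only the strictly faster player has markers. All our results assume that the initial distance is known.
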